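# A Short Proof of the Learning Curves of Stochastic Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Murata, Yoshizawa and Amari gave asymptotic formulas for the mean and variance of the predictive loss and the training loss of a network trained by stochastic descent on a fixed sample. This paper derives all four from one moment inequality and one recursion for a characteristic function, without using the empirical minimizer or a stationary distribution. The loss is assumed twice continuously differentiable near a nondegenerate minimum, with a finite variance there, and its derivatives have more than four moments. Convexity and faithfulness are not assumed. The parameter is kept near the minimum either by projection, for arbitrarily long runs, or by conditioning on an event of probability tending to one, for runs in a stated range of lengths. The formulas are false in general without such confinement. The training variance acquires one more term when the learning coefficient is not small compared with the inverse square root of the sample size.

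## 1 INTRODUCTION

A network trained on $t$ examples with learning coefficient $\varepsilon$ fluctuates for two reasons: the sample is random, and so is the order in which its examples are drawn. Murata et al. [1993, Theorems 1 and 2] computed the effect of both on the predictive and training losses. Their formulas underlie the Network Information Criterion (see also Murata et al. [1994]), a relative of the criteria of Akaike [1974] and Takeuchi [1976].

Their argument, given in outline, combines the asymptotic normality of the empirical minimizer with that of the descent around it. Completing it takes four steps.

1. Control the empirical minimizer, including its moments.
2. Find the limit law of the descent for a fixed objective (see Pflug [1986], Dieuleveut et al. [2020], Chen et al. [2022], and, at finite times, Haque et al. [2026]).
3. Allow the objective to vary with the sample. Negrea et al. [2023] do so by a functional limit theorem, and assume tightness to reach stationary laws.
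4. Pass from laws to moments. Li and Wu [2026] treat second moments for a fixed objective, whereas the variance of the loss needs fourth moments.

I have not found a published proof that does all of this for the four formulas.

The proof below needs none of these results. It replaces the empirical minimizer by its explicit linear approximation, measures both fluctuations on the single scale $1/t+\varepsilon$, and averages every error over the sample. The first step then disappears, the second and third become one recursion (Lemma 3), and the fourth is one inequality (Lemma 2). Beyond textbook facts on convergence in law, it cites only the central limit theorem for i.i.d. vectors and a moment bound for sample means.

The individual devices are old. The characteristic function recursion is that of Fabian [1968] for decreasing steps, and Chen et al. [2022] use characteristic functions for constant steps. Lemma 2 is a standard drift estimate (see Kushner and Yin [2003]), and Lemma 1 is the usual covering proof of a uniform law of large numbers (see Jennrich [1969]). The contribution here is the arrangement that lets them give the whole theorem directly.

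## 2 STATEMENT OF THE PROBLEM

Let $z=(x,y)$ be an input-output pair, and let $\xi^t=(z_1,\dots,z_t)$ consist of independent copies of $z$. Let $d(z,\theta)$, $\theta\in\mathbf R^m$, be a measurable pointwise loss, which may include a regularization term. Put

$$L(\theta)=\mathrm E\,d(z,\theta),\qquad \hat L(\theta)=\frac1t\sum_{j=1}^t d(z_j,\theta).\tag{1}$$

At the optimal parameter $\theta^*$, define

$$g(z)=\nabla d(z,\theta^*),\quad G=\mathrm E\,gg^{\mathrm T},\quad Q=\nabla\nabla L(\theta^*),\quad \sigma^2=\mathrm{Var}\,d(z,\theta^*).\tag{2}$$

We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm over all the randomness.

The original statement leaves its regularity conditions implicit. We use the following, on a compact convex set $B$ that contains the closed ball of some radius $\rho>0$ around $\theta^*$.

**(A1)** The function $d(z,\cdot)$ is $C^2$ on a neighborhood of $B$, and $\sigma^2<\infty$. The envelope $M(z)=\sup_B(|\nabla d|+|\nabla\nabla d|)$ satisfies $\|M\|_p<\infty$ for some $p>4$.

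**(A2)** $Q$ is positive definite, and $(\theta-\theta^*)\cdot\nabla L(\theta)>0$ on $B\setminus\{\theta^*\}$.

At any nondegenerate local minimum, (A2) holds on a small enough ball. The matrix $G$ may be singular. Let $V=\int_0^\infty e^{-sQ}Ge^{-sQ}ds$ be the positive semidefinite solution of

$$G=QV+VQ.\tag{3}$$

From now on we translate coordinates so that $\theta^*=0$. By (A2), $\mathrm E\,g=\nabla L(0)=0$, and by compactness there is $\mu>0$ with

$$\theta\cdot\nabla L(\theta)\ge2\mu|\theta|^2\qquad(\theta\in B).\tag{4}$$

Constants $C$ do not depend on the sample size, the learning coefficient or the step number.

We use the inequality of Marcinkiewicz and Zygmund [1937] in this form: the mean of $t$ independent copies of a centered vector $X$ has $L^p$ norm at most $C\|X\|_p/\sqrt t$. Put

$$\hat g=\nabla\hat L(0),\qquad H=\sup_B|\nabla\nabla\hat L-\nabla\nabla L|.$$

**Lemma 1** *As $t\to\infty$, $\|H\|_p\to0$. There is a function $\Delta\ge|\hat g|$ of the sample such that $\|\Delta\|_p\le C/\sqrt t$ and*

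$$|\nabla\hat L(\theta)-\nabla L(\theta)|\le\mu|\theta|+\Delta\qquad(\theta\in B).\tag{5}$$

*Proof.* Fix $\gamma>0$. Let $h(z)$ be the largest change of $\nabla\nabla d(z,\cdot)$ between points of $B$ at distance at most $\kappa$. By dominated convergence, $2\mathrm Eh\le\gamma$ for small $\kappa$. Comparing each point with a finite $\kappa$-net $F\subset B$ gives $H\le\gamma+\Delta_\gamma$, where

$$\Delta_\gamma=\Big|\frac1t\sum_jh(z_j)-\mathrm Eh\Big|+\sum_{\theta\in F}|\nabla\nabla\hat L(\theta)-\nabla\nabla L(\theta)|.$$

This is a finite sum of norms of centered means, so $\|\Delta_\gamma\|_p\le C_\gamma/\sqrt t$. Hence $\|H\|_p\to0$. The left side of (5) is at most $|\hat g|+H|\theta|$, so we may take $\Delta=|\hat g|+\Delta_\mu\operatorname{diam}B$. ∎

## 3 LEARNING PROCEDURE

**Definition 1 (Stochastic Descent)** *Let $j(0),j(1),\dots$ be independent and uniform on $\{1,\dots,t\}$, independently of the sample. Starting from any $\theta_0\in B$, set*

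$$\theta_{k+1}=\Pi\big(\theta_k-\varepsilon\nabla d(z_{j(k)},\theta_k)\big),\tag{6}$$

*where $\Pi$ is the nearest-point projection onto $B$. The plain descent is the same rule without $\Pi$. The learned parameter is $\tilde\theta=\theta_n$.*

Murata et al. assume an appropriate initial value, so that learning ends near $\theta^*$. The projection is one precise form of that assumption. Theorem 3 gives another, for the plain descent.

Some confinement is necessary. Take $d=(y-\theta x)^2/2$ with $x,y$ independent standard normal, and $\theta_0\ne0$. For any fixed $t$ and $\varepsilon$, with positive probability $\varepsilon x_j^2\ge3$ for all $j$. Given such inputs and the indices, the plain iterate has mean $\theta_0\prod_{k<n}(1-\varepsilon x_{j(k)}^2)$, whose modulus is at least $2^n|\theta_0|$. So $\mathrm E L(\theta_n)\to\infty$ as $n\to\infty$, although (A1) and (A2) hold.

Put $\delta=1/t+\varepsilon$. All limits below are taken along arbitrary sequences with

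$$t\to\infty,\qquad\varepsilon\to0,\qquad n\varepsilon\ge\frac p\mu\log\frac1\delta.\tag{7}$$

No relation between $t$ and $\varepsilon$ is imposed. There is no upper bound on $n$, so one may let $n\to\infty$ first.

Let $\mathrm E_k$ denote expectation given the sample and $j(0),\dots,j(k-1)$. Put $M_k=M(z_{j(k)})$, which has the same law as $M(z)$.

**Lemma 2** *For all $k\ge n/2$, $\|\theta_k\|_p\le C\sqrt\delta$.*

*Proof.* Fix $r\ge0$ and let $\Phi(\theta)=a^p$, where $a=(|\theta|-r)_+$. Only $r=0$ is needed now; general $r$ will serve in Theorem 3.

The gradient of $\Phi$ is $pa^{p-1}\theta/|\theta|$, read as zero when $a=0$, and its Hessian has norm at most $p(p-1)a^{p-2}$. For nonzero $\theta\in B$, (4) and (5) give $\theta\cdot\nabla\hat L(\theta)/|\theta|\ge\mu a-\Delta$. So Taylor's formula at $\theta_k$ yields

$$\mathrm E_k\Phi\big(\theta_k-\varepsilon\nabla d(z_{j(k)},\theta_k)\big)\le(1-p\mu\varepsilon)a^p+C\varepsilon\,\mathrm E_k\big[a^{p-1}\Delta+a^{p-2}\varepsilon M_k^2+\varepsilon^{p-1}M_k^p\big].$$

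By Young's inequality,

$$Ca^{p-1}\Delta\le\mu a^p+C'\Delta^p,\qquad Ca^{p-2}\varepsilon M_k^2\le\mu a^p+C'\varepsilon^{p/2}M_k^p.$$

Therefore

$$\mathrm E_k\Phi\big(\theta_k-\varepsilon\nabla d(z_{j(k)},\theta_k)\big)\le(1-\mu\varepsilon)\Phi(\theta_k)+C\varepsilon W,\tag{8}$$

where $W=\Delta^p+\varepsilon^{p/2}t^{-1}\sum_jM(z_j)^p$ has mean at most $C\delta^{p/2}$.

Take $r=0$. Projection does not increase $|\theta|$, so iteration gives $\mathrm E|\theta_k|^p\le Ce^{-\mu\varepsilon k}+C\delta^{p/2}$. For $k\ge n/2$, (7) gives $e^{-\mu\varepsilon k}\le\delta^{p/2}$. ∎

All Taylor remainders from here on are controlled by

$$e_k=H+\sup_{0\le s\le1}|\nabla\nabla L(s\theta_k)-Q|.\tag{9}$$

Since $\nabla\nabla L$ is bounded and continuous on $B$, Lemmas 1 and 2 give $\|e_k\|_2\to0$, uniformly in $k\ge n/2$.

We now center the parameter at the explicit point $-Q^{-1}\hat g$, by putting

$$u_k=\theta_k+Q^{-1}\hat g.$$

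For $k\ge n/2$ we have $\|u_k\|_p\le C\sqrt\delta$. The next lemma says that $u_n$ is asymptotically $N(0,\varepsilon V)$ and independent of the sample.

**Lemma 3** *Let $\varphi_k(s)=\mathrm E[e^{\mathrm is\cdot u_k}\mid\xi^t]$ and $\psi(s)=e^{-\varepsilon s\cdot Vs/2}$. For every fixed $v\in\mathbf R^m$,*

$$\big\|\varphi_n(v/\sqrt\delta)-\psi(v/\sqrt\delta)\big\|_1\to0.\tag{10}$$

*Proof.* All estimates are uniform in $k\ge N=\lceil n/2\rceil$. With $A=I-\varepsilon Q$, rule (6) reads

$$u_{k+1}=Au_k-\varepsilon\eta_k,\qquad\eta_k=\nabla d(z_{j(k)},\theta_k)-Qu_k+\pi_k,$$

where $-\varepsilon\pi_k$ is the displacement made by $\Pi$.

We have $|\pi_k|\le M_k$, and $\pi_k=0$ unless $|\theta_k|+\varepsilon M_k>\rho$. By Lemma 2 and Markov's inequality, that event has probability $O(\delta^{p/2})$. Hölder's inequality then gives $\|\pi_k\|_2=O(\delta^{p/8})=o(\sqrt\delta)$. It follows that

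$$\|\mathrm E_k\eta_k\|_1=o(\sqrt\delta),\qquad\|\mathrm E_k\eta_k\eta_k^{\mathrm T}-G\|_1=o(1),\qquad\|\eta_k\|_3=O(1).\tag{11}$$

For the first estimate, $\mathrm E_k(\eta_k-\pi_k)=\nabla\hat L(\theta_k)-\hat g-Q\theta_k$ has norm at most $e_k|\theta_k|$. For the second, $|\eta_k-g(z_{j(k)})|\le M_k|\theta_k|+|Qu_k|+|\pi_k|$ tends to zero in $L^2$, while $t^{-1}\sum_jg(z_j)g(z_j)^{\mathrm T}\to G$ in $L^1$. The third follows from $|\eta_k|\le2M_k+|Qu_k|$.

Let $|s|\le|v|/\sqrt\delta$ and $b(s)=1-\varepsilon^2s\cdot Gs/2$. Since $\varepsilon\le\delta$, eventually $|b(s)|\le1$. In the identity

$$\mathrm E_ke^{\mathrm is\cdot u_{k+1}}=e^{\mathrm i(As)\cdot u_k}\,\mathrm E_ke^{-\mathrm i\varepsilon s\cdot\eta_k},$$

expand the last exponential to second order. By (11),

$$\|\varphi_{k+1}(s)-b(s)\varphi_k(As)\|_1\le o(\sqrt\delta)\,\varepsilon|s|+o(1)\,\varepsilon^2|s|^2+C\varepsilon^3|s|^3.$$

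The Gaussian function obeys the same recursion. Indeed (3) gives $V-AVA=\varepsilon G-\varepsilon^2QVQ$, so

$$|\psi(s)-b(s)\psi(As)|\le C(\varepsilon^3|s|^2+\varepsilon^4|s|^4).$$

Because $\varepsilon\le\delta$ and $\sqrt\delta|s|\le|v|$, both right sides are $o(\varepsilon)\sqrt\delta|s|$, uniformly in $s$. Thus $D_k(s)=\|\varphi_k(s)-\psi(s)\|_1$ satisfies

$$D_{k+1}(s)\le D_k(As)+o(\varepsilon)\sqrt\delta|s|.\tag{12}$$

For small $\varepsilon$ we have $|As|\le(1-\lambda\varepsilon)|s|$, where $\lambda$ is the least eigenvalue of $Q$. Also $D_N(s)\le C\sqrt\delta|s|$, since both $u_N$ and $N(0,\varepsilon V)$ have first absolute moment $O(\sqrt\delta)$. Iterating (12),

$$D_n(v/\sqrt\delta)\le C|v|e^{-\lambda\varepsilon(n-N)}+o(\varepsilon)|v|\sum_{l\ge0}(1-\lambda\varepsilon)^l.$$

The sum equals $1/(\lambda\varepsilon)$, and $\varepsilon(n-N)\to\infty$ by (7). So both terms tend to zero. ∎

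## 4 LEARNING CURVES

The predictive loss is $L(\tilde\theta)$ and the training loss is $\hat L(\tilde\theta)$. Means and variances are taken over both the sample and the indices.

**Theorem 1** *Under (A1), (A2) and (7), the predictive loss of the descent (6) satisfies*

$$\mathrm E[L(\tilde\theta)]=L(\theta^*)+\frac1{2t}\mathrm{tr}\,GQ^{-1}+\frac\varepsilon2\mathrm{tr}\,QV+o(\delta),\tag{13}$$

$$\mathrm{Var}[L(\tilde\theta)]=\frac1{2t^2}\mathrm{tr}\,GQ^{-1}GQ^{-1}+\frac{\varepsilon^2}2\mathrm{tr}\,QVQV+\frac\varepsilon t\mathrm{tr}\,GV+o(\delta^2).\tag{14}$$

**Theorem 2** *Under the same conditions, the training loss satisfies*

$$\mathrm E[\hat L(\tilde\theta)]=L(\theta^*)-\frac1{2t}\mathrm{tr}\,GQ^{-1}+\frac\varepsilon2\mathrm{tr}\,QV+o(\delta),\tag{15}$$

$$\mathrm{Var}[\hat L(\tilde\theta)]=\frac{\sigma^2}t+\frac{\varepsilon^2}2\mathrm{tr}\,QVQV+o\Big(\frac1t+\varepsilon^2\Big).\tag{16}$$

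*In particular, $\mathrm{Var}[\hat L(\tilde\theta)]=\sigma^2/t+o(1/t)$ when $t\varepsilon^2\to0$.*

*Proof of Theorems 1 and 2.* Every sequence has a subsequence along which $\varepsilon/\delta\to\alpha$ and $1/(t\delta)\to\beta=1-\alpha$. It suffices to prove the claims along such subsequences. Put

$$R=\frac{L(\tilde\theta)-L(0)}\delta,\qquad T=\frac{\hat L(\tilde\theta)-\hat L(0)}\delta,\qquad Z_t=\sqrt t\,\big(\hat L(0)-L(0)\big).$$

By the central limit theorem, $(Z_t,\sqrt t\,\hat g)$ converges in law to a centered Gaussian pair $(Z,\Gamma)$, with $\mathrm{Var}\,Z=\sigma^2$ and $\Gamma\sim N(0,G)$. The pair $(Z_t,\sqrt t\,\hat g)$ is a function of the sample, so (10) factors the joint characteristic function in the limit:

$$(Z_t,\ \sqrt t\,\hat g,\ u_n/\sqrt\delta)\Rightarrow(Z,\ \Gamma,\ \sqrt\alpha\,U),$$

where $U\sim N(0,V)$ is independent of $(Z,\Gamma)$. Hence

$$\tilde\theta/\sqrt\delta\Rightarrow Y=\sqrt\alpha\,U-\sqrt\beta\,Q^{-1}\Gamma\sim N(0,\ \alpha V+\beta Q^{-1}GQ^{-1}).$$

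Expand $L$ and $\hat L$ to second order at $0$. Both remainders are at most $e_n|\tilde\theta|^2=o_p(\delta)$. So, jointly with $Z_t\Rightarrow Z$,

$$R\Rightarrow\tfrac12Y\cdot QY,\qquad T\Rightarrow\sqrt\beta\,\Gamma\cdot Y+\tfrac12Y\cdot QY=\tfrac\alpha2U\cdot QU-\tfrac\beta2\Gamma\cdot Q^{-1}\Gamma.\tag{17}$$

By (5) and $|\nabla L(\theta)|\le C|\theta|$, we have $|R|+|T|\le C(|\tilde\theta|^2+\Delta|\tilde\theta|)/\delta$. By Lemmas 1 and 2 this is bounded in $L^{p/2}$, and $p/2>2$. Thus $R^2$, $T^2$ and $Z_tT$ are uniformly integrable, and their expectations converge, as do those of $R$ and $T$.

For $X\sim N(0,\Sigma)$ and symmetric $S$, the form $\frac12X\cdot SX$ has mean $\frac12\mathrm{tr}\,S\Sigma$ and variance $\frac12\mathrm{tr}(S\Sigma)^2$. Therefore

$$\mathrm ER\to\tfrac12\mathrm{tr}(\alpha QV+\beta GQ^{-1}),\qquad\mathrm{Var}\,R\to\tfrac12\mathrm{tr}(\alpha QV+\beta GQ^{-1})^2.$$

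Since $\mathrm{tr}\,QVGQ^{-1}=\mathrm{tr}\,GV$, these are (13) and (14). In the same way,

$$\mathrm ET\to\tfrac\alpha2\mathrm{tr}\,QV-\tfrac\beta2\mathrm{tr}\,GQ^{-1},\qquad\mathrm{Var}\,T\to\tfrac{\alpha^2}2\mathrm{tr}(QV)^2+\tfrac{\beta^2}2\mathrm{tr}(GQ^{-1})^2.$$

Now $\hat L(\tilde\theta)=L(0)+Z_t/\sqrt t+\delta T$ and $\mathrm EZ_t=0$, which gives (15). Finally $\mathrm{Cov}(Z_t,T)\to0$, because the limit of $Z_tT$ is an odd function of the centered Gaussian vector $(Z,\Gamma,U)$. So

$$\mathrm{Var}[\hat L(\tilde\theta)]=\sigma^2/t+\delta^2\,\mathrm{Var}\,T+o(\delta/\sqrt t).$$

This is (16), since $\delta^2$ and $\delta/\sqrt t$ are $O(1/t+\varepsilon^2)$. ∎

The two curves differ through the term $\sqrt\beta\,\Gamma\cdot Y$ in (17). It reverses the sign of the sampling contribution and cancels the interaction $U\cdot\Gamma$, which is the source of $\mathrm{tr}\,GV$ in (14).

Murata et al. state the training variance as $\sigma^2/t$ and leave an $O_p(\varepsilon)$ remainder in their expansion of the training loss. Formula (16) identifies the contribution of that remainder. If $G\ne0$, it is $o(1/t)$ exactly when $t\varepsilon^2\to0$.

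The projection can be removed at no further cost in moments or smoothness.

**Theorem 3** *Assume (A1), (A2) and (7). Run the plain descent with $|\theta_0-\theta^*|\le r$ for a fixed $r<\rho$, and let $\tau$ be its first exit time from $B$. Then*

$$\Pr(\tau\le n)\le Cn\varepsilon\,\delta^{p/2}.\tag{18}$$

*(a) If $n\varepsilon=o(\delta^{1-p/2})$, then (13)–(16) hold conditionally on $\tau>n$, an event of probability $1-o(\delta)$.*

*(b) If $n\varepsilon=o(\delta^{2-p/2})$, and $d$ is bounded and everywhere differentiable in $\theta$, then (13)–(16) hold without conditioning.*

Both ranges of $n$ are compatible with (7), because $p>4$.

*Proof.* Take this $r$ in (8). Then $\Phi(\theta_0)=0$ and $\Phi(\theta_\tau)\ge(\rho-r)^p$. Summing (8) over the steps before $\min(n,\tau)$ gives $(\rho-r)^p\Pr(\tau\le n)\le Cn\varepsilon\,\mathrm EW$, which is (18). On $\{\tau>n\}$, the plain and projected descents coincide through step $n$.

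(a) Conditioning on an event of probability tending to one preserves limit laws and uniform integrability. This applies also to $Z_t^2$, which is uniformly integrable because it converges in law to $Z^2$ and has constant mean $\sigma^2$. So the conditional variance of $Z_t$ tends to $\sigma^2$. The only other exact identity used above was $\mathrm EZ_t=0$. In its place, the Cauchy–Schwarz inequality gives

$$\frac{|\mathrm E[Z_t\mid\tau>n]|}{\sqrt t}\le C\sqrt{\frac{\Pr(\tau\le n)}t}=o(\delta).$$

(b) The losses of the two descents differ by at most $C\mathbf 1_{\{\tau\le n\}}$, whose $L^2$ norm is $o(\delta)$. So means and standard deviations change by $o(\delta)$. The predictive and training standard deviations are $O(\delta)$ and $O(t^{-1/2}+\varepsilon)$, so all changes lie within the errors in (13)–(16). ∎

## 5 AN APPLICATION FOR MODEL SELECTION

Under the conditions of Theorem 1, subtracting (15) from (13) gives

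$$\mathrm E[L(\tilde\theta)]=\mathrm E[\hat L(\tilde\theta)]+\frac1t\mathrm{tr}\,GQ^{-1}+o(\delta).\tag{19}$$

The error is $o(1/t)$ when $\varepsilon=O(1/t)$. The Network Information Criterion estimates the right side by $\hat L(\tilde\theta)+t^{-1}\mathrm{tr}\,\tilde G\tilde Q^{-1}$, where

$$\tilde G=\frac1t\sum_j\nabla d(z_j,\tilde\theta)\nabla d(z_j,\tilde\theta)^{\mathrm T},\qquad\tilde Q=\nabla\nabla\hat L(\tilde\theta).$$

The estimates above also justify this substitution. We have $|\tilde Q-Q|\le e_n$, and $\tilde G$ differs from $t^{-1}\sum_jg(z_j)g(z_j)^{\mathrm T}$ by at most $2|\tilde\theta|\,t^{-1}\sum_jM(z_j)^2$. Hence $\mathrm{tr}\,\tilde G\tilde Q^{-1}\to\mathrm{tr}\,GQ^{-1}$ in probability.

## 6 CONCLUSIONS

Near a nondegenerate minimum, the four learning-curve formulas follow from the drift inequality (8) and the recursion (12), for every ratio of $\varepsilon$ to $1/t$. The same drift inequality bounds the probability that the plain descent leaves the neighborhood. As in the original result, $Q$ must be invertible, so networks with a singular Hessian are not covered.
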